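\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\Cl}{\mathcal C}
\newcommand{\AS}{\mathcal T_{\rm AS}}

\begin{document}

\title{Maximal Classes of Generalized Sarymsakov Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a set of $n\times n$ stochastic matrices a consensus class if the infinite left-products from each of its compact subsets converge to rank-one matrices. The Sarymsakov matrices form such a class, and several enlargements of it are known. In this paper, we determine all consensus classes that cannot be enlarged. They are closed under multiplication and correspond one-to-one to the linear extensions of the inclusion order on unordered pairs of disjoint nonempty index sets. Those containing the Sarymsakov class are exactly the consensus classes that are largest when set differences are compared by dimension. We give one of them explicitly. It has a polynomial-time membership test and, for $n\geq3$, strictly contains Hsu's almost Sarymsakov class. We also count zero patterns. Up to an error that is exponentially small as $n\to\infty$, every maximal extension of the Sarymsakov class closes one half of the gap between that class and the stochastic, indecomposable, aperiodic (SIA) matrices, and no consensus class closes more.
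\end{abstract}

\section{Introduction}

Repeated weighted averaging is a basic way for a group of agents to reach agreement. It appears in opinion pooling \cite{De74}, distributed optimization \cite{TsBeAt86} and motion coordination \cite{JaLiMo03}. With $n$ agents and time-varying weights, the state evolves according to
\begin{equation}\label{eq:system}
x(k+1)=P(k)x(k),\quad k\geq1,
\end{equation}
with stochastic matrices $P(k)$. A set of matrices is called a consensus set if (\ref{eq:system}) reaches agreement under every switching sequence from the set. Such sets have been studied since the work of Sarymsakov \cite{Sa61}, Wolfowitz \cite{Wo63} and Paz \cite{Pa71}, and recognizing them is NP-hard \cite{BlOl14}. One therefore looks for conditions that can be checked one matrix at a time, that is, for large classes whose compact subsets are all consensus sets. We call these \emph{consensus classes}. Xia, Liu, Cao, Johansson and Ba\c{s}ar \cite{Xi15} asked what the largest consensus class is. The answer was known for matrices with positive diagonals \cite{LiMoAnYu11}.

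For general matrices, progress has come from enlarging the Sarymsakov class. Theorem~5 of \cite{Xi15} adjoins one suitable matrix while keeping closure under multiplication. Later constructions adjoin the matrices having the zero pattern of one matrix or of its powers; see \cite{Xi19} and the account in \cite[Sec.~III]{Hs26}. The closest work to ours is that of Hsu \cite{Hs26}. He allows additional positive entries in these patterns, and introduces the \emph{almost Sarymsakov class}, which is defined through nested leading blocks. He proves that it is a consensus class, that it is closed under multiplication, and that any product of $(n-1)(n-1)!$ of its members is scrambling. To our knowledge, none of these enlargements has been shown to be maximal.

In this paper, we find all maximal consensus classes. The Sarymsakov condition asks two disjoint sets of indices either to meet or to grow in total size. We replace size by position in a total order that extends inclusion. Every such order gives a maximal class, and every maximal class comes from exactly one order. Thus no consensus class contains all the others when $n\geq3$, and the Sarymsakov class has exactly
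\begin{equation}\label{eq:number}
\prod_{k=2}^n\left[\binom nk\big(2^{k-1}-1\big)\right]!
\end{equation}
maximal extensions. We construct one that strictly contains Hsu's class for $n\geq3$ and whose members can be recognized in polynomial time. Along the way, the bound $(n-1)(n-1)!$ is replaced by the exact value $2^n-n-1$.

We then return to the word ``largest''. When set differences are compared by dimension, the largest consensus classes are precisely those counted in (\ref{eq:number}). When zero patterns are counted, the same classes are optimal up to an exponentially small error as $n\to\infty$.

Several of our tools have earlier sources. The action of a matrix on pairs of disjoint sets was used by Paz \cite{Pa71} and underlies the avoiding sets condition of Blondel and Olshevsky \cite{BlOl14}. Our test matrices are taken from the construction for \cite[Lemma~3]{Xi15}. Describing maximal subsemigroups by linear orders is a known method for nilpotent semigroups; see Ganyushkin and Mazorchuk \cite{GaMa08}. The membership test uses Picard's reduction of closure problems to minimum cuts \cite{Pi76}.

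Section~\ref{se:pre} fixes notation. Section~\ref{se:orders} proves the classification and a version of it for classes that do not depend on the labeling of the agents. Section~\ref{se:explicit} treats the explicit class, Section~\ref{se:size} compares sizes, and Section~\ref{se:conclusion} gives concluding remarks.

\section{Preliminaries}\label{se:pre}

Let $n\geq2$, $[s]=\{1,\ldots,s\}$ and $\N=[n]$. Unless stated otherwise, matrices are $n\times n$ and \emph{stochastic}, meaning nonnegative with unit row sums. The consequent set of $A\subseteq\N$ under $P=(p_{ij})$ is
$$F_P(A)=\{j:\ p_{ij}>0\text{ for some }i\in A\}.$$
The matrix $P$ is \emph{SIA} if $P^k$ converges to a rank-one matrix, and $\mathcal S$ denotes the set of SIA matrices. It is \emph{scrambling} if any two of its rows are positive in a common column.

By a \emph{pair} we mean an unordered pair $u=\{A,B\}$ of disjoint nonempty subsets of $\N$, called its parts. Its \emph{size} is $|u|=|A|+|B|$. Its \emph{type} is $(|A|,|B|)$, with the parts named so that $|A|\leq|B|$. The set $\D$ of all pairs has $\binom nk(2^{k-1}-1)$ elements of size $k$, and $(3^n-2^{n+1}+1)/2$ elements in all. We write $\{A,B\}\sqsubseteq\{C,D\}$ if $A\subseteq C$ and $B\subseteq D$, possibly after exchanging $C$ and $D$. The strict relation is $\sqsubset$.

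Adjoin to $\D$ a greatest element $\infty$, of infinite size, and let matrices act by
$$\{A,B\}P=\begin{cases}\{F_P(A),F_P(B)\},&F_P(A)\cap F_P(B)=\emptyset,\\ \infty,&\text{otherwise,}\end{cases}\qquad \infty P=\infty.$$
In this notation, the \emph{Sarymsakov class} $\mathcal S_1$ and the class $\mathcal W$ of \cite{Xi15} are
$$\mathcal S_1=\{P:\ |uP|>|u|\text{ for all }u\in\D\},\qquad \mathcal W=\{P:\ |uP|\geq|u|\text{ for all }u\in\D\}.$$

\begin{lemma}\label{lm:action}
Let $P,Q$ be stochastic matrices and $u,v\in\D$.
\begin{enumerate}
\item $u(PQ)=(uP)Q$, and $u\sqsubseteq v$ implies $uP\sqsubseteq vP$.
\item $P$ is scrambling if and only if $wP=\infty$ for all $w\in\D$.
\item If $uP\sqsubseteq u$, then $P$ is not SIA.
\end{enumerate}
\end{lemma}

{\it Proof:} Consequent functions preserve inclusion and satisfy $F_{PQ}(A)=F_Q(F_P(A))$. Since no row is zero, intersecting sets have intersecting consequent sets. This gives (1). The definition of scrambling is the condition in (2) for pairs of size two, and every pair lies above one of these. In (3), we get $uP^k\sqsubseteq u$ for all $k$, so no power of $P$ is scrambling. Large powers of an SIA matrix, however, have a positive column. \hfill$\Box$

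\begin{definition}
A set $\mathcal P$ of stochastic matrices is a \emph{consensus set} if $P(k)\cdots P(1)$ has a rank-one limit for all choices of $P(1),P(2),\ldots\in\mathcal P$. A \emph{consensus class} is a set whose compact subsets are all consensus sets. It is \emph{maximal} if no other consensus class contains it.
\end{definition}

Closure under multiplication is not part of this definition. We use the following classical criterion, in the form quoted in \cite[Theorem~1]{Xi15}.

\begin{theorem}\cite{Wo63,XiCa14}\label{thm:known}
For a compact set $\mathcal P$ of stochastic matrices, the following are equivalent: (1) $\mathcal P$ is a consensus set; (2) all finite products of members of $\mathcal P$ are SIA; (3) for some $\nu$, all products of at least $\nu$ members of $\mathcal P$ are scrambling.
\end{theorem}

As in \cite{Hs26}, the \emph{scrambling horizon} of a set is the least $L\geq1$ such that all products of $L$ of its members are scrambling. Longer products are then scrambling too, by Lemma~\ref{lm:action}. Hence a set with a finite horizon is a consensus class.

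\section{Orders on pairs}\label{se:orders}

We generalize the definition of $\mathcal S_1$ by changing the way in which a pair is measured.

\begin{definition}
A \emph{gauge} is a function $\varphi:\D\to\mathbb R$ such that $u\sqsubset v$ implies $\varphi(u)<\varphi(v)$. With the convention $\varphi(\infty)=+\infty$, let
\begin{equation}\label{eq:M}
\M(\varphi)=\{P:\ \varphi(uP)>\varphi(u)\text{ for all }u\in\D\}.
\end{equation}
\end{definition}

The gauge $\varphi(u)=|u|$ gives $\mathcal S_1$. A \emph{linear extension} of $\D$ is a strict total order $\prec$ that contains $\sqsubset$. The position of a pair in such an order is a gauge, and we write $\M(\prec)$ for its class. Thus $P\in\M(\prec)$ if and only if $u\prec uP$ whenever $uP\neq\infty$.

\subsection{Properties of $\M(\prec)$}

Our main result is that these are all the maximal classes.

\begin{theorem}\label{thm:main}
The map ${\prec}\mapsto\M(\prec)$ is a bijection from the linear extensions of $\D$ onto the maximal consensus classes. Each $\M(\prec)$ is closed under matrix multiplication, and every consensus class is contained in some $\M(\prec)$.
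\end{theorem}

The proof uses matrices that send one prescribed pair to another. Let $u=\{A,B\}$ and $v=\{C,D\}$, named so that $|A|\leq|B|$ and $|C|\leq|D|$, with ties broken arbitrarily. Let $Q_{u,v}$ be the matrix whose $i$th row is the uniform distribution on $C$ if $i\in A$, on $D$ if $i\in B$, and on $\N$ otherwise.

\begin{lemma}\label{lm:key}
Let $\varphi$ be a gauge that takes exactly $L$ values on $\D$.
\begin{enumerate}
\item $Q_{u,v}\in\M(\varphi)$ if and only if $\varphi(u)<\varphi(v)$.
\item $\M(\varphi)$ is closed under multiplication and has scrambling horizon $L$. In particular, it is a consensus class.
\end{enumerate}
\end{lemma}

{\it Proof:} Suppose that $wQ_{u,v}\neq\infty$. A row indexed outside $A\cup B$ is positive, so both parts of $w$ lie in $A\cup B$. Neither $A$ nor $B$ can meet both parts of $w$. As the parts are nonempty, one lies in $A$ and the other in $B$. It follows that
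\begin{equation}\label{eq:Q}
wQ_{u,v}=\begin{cases}v,&w\sqsubseteq u,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
Since $w\sqsubseteq u$ implies $\varphi(w)\leq\varphi(u)$, this proves (1).

If $P,P'\in\M(\varphi)$ and $uPP'\neq\infty$, then $\varphi(u)<\varphi(uP)<\varphi(uPP')$, which proves closure. If $P_1,\ldots,P_L\in\M(\varphi)$ and $uP_1\cdots P_L\neq\infty$, the same argument produces $L+1$ distinct values of $\varphi$ on $\D$. So every product of $L$ members is scrambling. Finally, choose pairs with $\varphi(u_1)<\cdots<\varphi(u_L)$. For $1\leq k<L$, the product
\begin{equation}\label{eq:chain}
Q_{u_1,u_2}Q_{u_2,u_3}\cdots Q_{u_k,u_{k+1}}
\end{equation}
of $k$ members sends $u_1$ to $u_{k+1}$, so it is not scrambling. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:main}:} Let $\Cl$ be a consensus class. For $u,v\in\D$, write $u\lhd v$ if
\begin{equation}\label{eq:lhd}
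u\sqsubset v,\quad\text{or}\quad uP\sqsubseteq v\text{ for some product $P$ of one or more members of }\Cl.
\end{equation}
This relation is transitive by Lemma~\ref{lm:action}(1). The factors of a product form a finite, hence compact, subset of $\Cl$, so every $P$ in (\ref{eq:lhd}) is SIA by Theorem~\ref{thm:known}. Lemma~\ref{lm:action}(3) then shows that $u\lhd u$ never holds. Thus $\lhd$ is a strict partial order on a finite set, and it extends to a total order $\prec$. This order contains $\sqsubset$, and $u\prec uP$ whenever $P\in\Cl$ and $uP\neq\infty$. Therefore $\Cl\subseteq\M(\prec)$. By Lemma~\ref{lm:key}(2), $\M(\prec)$ is a consensus class closed under multiplication, so equality holds if $\Cl$ is maximal.

If $\prec$ and $\prec'$ are distinct linear extensions, there are pairs with $u\prec v$ and $v\prec'u$. Then $Q_{u,v}\in\M(\prec)\setminus\M(\prec')$ by Lemma~\ref{lm:key}(1), so the map is injective. Moreover, a consensus class containing $\M(\prec)$ lies in some $\M(\prec')$, which forces ${\prec'}={\prec}$. Hence every $\M(\prec)$ is maximal. \hfill$\Box$

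\begin{remark}
If $P'$ is positive wherever $P$ is, then $uP\sqsubseteq uP'$. Consequently, membership in $\M(\varphi)$ depends only on the zero pattern, and every maximal class is convex and relatively open in the set of stochastic matrices. Maximality also has a cost. By Lemma~\ref{lm:key}, every maximal class has scrambling horizon $(3^n-2^{n+1}+1)/2$, which is Paz's general upper bound \cite{Pa71}, whereas $\mathcal S_1$ has horizon $n-1$.
\end{remark}

\subsection{Classes containing the Sarymsakov class}

Call a total order on $\D$ \emph{graded} if $|u|<|v|$ implies $u\prec v$. Every graded order is a linear extension.

\begin{theorem}\label{thm:graded}
\begin{enumerate}
\item $\mathcal S_1\subseteq\M(\prec)$ if and only if $\prec$ is graded. The number of maximal consensus classes containing $\mathcal S_1$ is given by (\ref{eq:number}).
\item Let $\mathcal R$ be any set of stochastic matrices. Then $\mathcal S_1\cup\mathcal R$ is a consensus class if and only if $\mathcal R\subseteq\mathcal W$ and the directed graph on $\D$ with arcs
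$$u\to uR\qquad(R\in\mathcal R,\ |uR|=|u|)$$
has no directed cycle, loops included.
\item The maximal consensus classes containing $\mathcal S_1$ have intersection $\mathcal S_1$ and union $\mathcal W\cap\mathcal S$.
\end{enumerate}
\end{theorem}

{\it Proof:} (1) If $\prec$ is graded, the inclusion follows from the definitions. Conversely, $|u|<|v|$ gives $Q_{u,v}\in\mathcal S_1$, so the inclusion forces $u\prec v$. A graded order amounts to an arbitrary ordering of the pairs of each size, which gives (\ref{eq:number}).

(2) By (1) and Theorem~\ref{thm:main}, $\mathcal S_1\cup\mathcal R$ is a consensus class exactly when $\mathcal R\subseteq\M(\prec)$ for some graded order. This means that no member of $\mathcal R$ decreases the size of a pair, and that the pairs of each size can be ordered with all arcs pointing forward. The second condition is equivalent to the absence of cycles.

(3) By (2) and Theorem~\ref{thm:known}, the union lies in $\mathcal W\cap\mathcal S$. Let $R\in\mathcal W\cap\mathcal S$. A cycle in the graph for $\mathcal R=\{R\}$ would give $uR^k=u$, although $R^k$ is SIA. So $R$ lies in the union. If $P\notin\mathcal S_1$, then $|uP|\leq|u|$ for some $u$. Some graded order has $uP\preceq u$, and its class omits $P$. \hfill$\Box$

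For $n\geq3$ the number (\ref{eq:number}) exceeds one, so there is no greatest consensus class. Theorem~5 of \cite{Xi15} concerns $\mathcal R=\{R\}$ with $R\in\mathcal W$ of SIA index two. That any single $R\in\mathcal W\cap\mathcal S$ can be adjoined is also known \cite[Theorem~1]{Hs26}. Part (2) decides which matrices can be adjoined simultaneously.

\begin{example}
For $n=3$ there are three pairs of size two and three of size three, and each of the latter lies above two of the former. There are $3!\,3!=36$ graded orders. Any other linear extension has a pair of size three in third position, preceded by the two pairs below it, which gives $3\cdot2\cdot2=12$ possibilities. Hence there are $48$ maximal consensus classes, of which $36$ contain $\mathcal S_1$. \hfill$\Box$
\end{example}

\subsection{Permutation-invariant classes}

A class is \emph{permutation-invariant} if it is preserved by $P\mapsto\Pi^TP\Pi$ for every permutation matrix $\Pi$. Membership in such a class does not require a common labeling of the agents. The class $\mathcal S_1$ has this property, but Hsu's class does not \cite[Remark~6]{Hs26}.

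Order the set of types $T=\{(a,b):1\leq a\leq b\leq n-a\}$ componentwise. It has $\lfloor n^2/4\rfloor$ elements. Strictly nested pairs have strictly increasing types, and every strict inequality in $T$ is realized by nested pairs. For a linear extension $\lambda$ of $T$, let $\varphi_\lambda(u)$ be the position of the type of $u$ in $\lambda$. This is a gauge.

\begin{theorem}\label{thm:invariant}
The map $\lambda\mapsto\M(\varphi_\lambda)$ is a bijection from the linear extensions of $T$ onto the classes that are maximal among permutation-invariant consensus classes. Each is closed under multiplication and has scrambling horizon $\lfloor n^2/4\rfloor$. If $n\geq4$ and $a+b$ is nondecreasing along $\lambda$, then $\mathcal S_1\subsetneq\M(\varphi_\lambda)$.
\end{theorem}

{\it Proof:} Let $\Cl$ be a permutation-invariant consensus class. Its order $\lhd$ in (\ref{eq:lhd}) is preserved by every permutation $\pi$ of $\N$. For types, write $\sigma\lhd\tau$ if $u\lhd v$ for some $u$ of type $\sigma$ and $v$ of type $\tau$. This relation contains the strict componentwise order. It is transitive because permutations act transitively on the pairs of each type. It is irreflexive because $u\lhd\pi u$ would give $u\lhd\pi^ku=u$, where $k$ is the order of $\pi$. Extending it to a total order $\lambda$ gives $\Cl\subseteq\M(\varphi_\lambda)$.

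The classes $\M(\varphi_\lambda)$ are permutation-invariant. By Lemma~\ref{lm:key}, they are consensus classes with the stated closure and horizon, and distinct orders $\lambda$ give classes neither of which contains the other. The bijection follows as in Theorem~\ref{thm:main}.

In the last assertion, the inclusion is immediate. Take one pair of type $(1,3)$ and one of type $(2,2)$, and name them $u,v$ so that $\varphi_\lambda(u)<\varphi_\lambda(v)$. Then $Q_{u,v}\in\M(\varphi_\lambda)\setminus\mathcal S_1$. \hfill$\Box$

\section{An explicit maximal class}\label{se:explicit}

A linear extension of $\D$ is a list of exponential length. We now select one that is given by a formula. Let $u=\{A,B\}$, named so that $\min A<\min B$. For $s\in\N$, put
$$h_s(u)=\begin{cases}|(A\cup B)\cap[s]|,&\text{if both $A$ and $B$ meet }[s],\\0,&\text{otherwise,}\end{cases}$$
and define
\begin{equation}\label{eq:phistar}
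\psi(u)=\sum_{s=1}^n(n+1)^{s-1}h_s(u),\qquad
\varphi^*(u)=3^n\psi(u)+2\sum_{i\in A}3^{i-1}+\sum_{i\in B}3^{i-1}.
\end{equation}
Since $0\leq h_s\leq n$, the function $\psi$ compares the vectors $(h_n,\ldots,h_1)$ lexicographically. Their first entry is $h_n(u)=|u|$, so $\psi$ is a gauge. The last two terms of $\varphi^*$ form a ternary code of $u$ that is smaller than $3^n$. Hence $\varphi^*$ is injective, refines $\psi$, and defines a graded order. Let $\M^*=\M(\varphi^*)$.

\subsection{Comparison with almost Sarymsakov matrices}

We recall Hsu's class \cite[Definitions~2 and~3]{Hs26}. Call a nonnegative square matrix without zero rows \emph{expanding} or \emph{strictly expanding} if its zero pattern satisfies the defining condition of $\mathcal W$ or $\mathcal S_1$, respectively, in its own dimension. A stochastic matrix belongs to the almost Sarymsakov class $\AS$ if, for some $r\in\N$,
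\begin{itemize}
\item[(a)] each of its rows has a positive entry in the first $r$ columns;
\item[(b)] its leading $r\times r$ block is strictly expanding;
\item[(c)] its leading $s\times s$ block is expanding for every $s>r$.
\end{itemize}
Taking $r=n$ shows that $\mathcal S_1\subseteq\AS$.

\begin{theorem}\label{thm:explicit}
$\M^*$ is a maximal consensus class and is closed under multiplication. It contains $\AS$, strictly so when $n\geq3$.
\end{theorem}

The link with Hsu's definition is provided by the next lemma.

\begin{lemma}\label{lm:AS}
$\AS\subseteq\M(\psi)$. Moreover, $Q_{u,v}\in\AS$ whenever $\psi(u)<\psi(v)$.
\end{lemma}

{\it Proof:} Let $P$ satisfy (a)--(c), let $u=\{A,B\}$, and suppose that $v=uP\neq\infty$. Fix $s\geq r$. By (a), both parts of $v$ meet $[s]$, so $h_s(v)>0$. If $h_s(u)>0$, apply the leading $s\times s$ block to the nonempty sets $A\cap[s]$ and $B\cap[s]$. Their consequent sets lie in $[s]$ and in different parts of $v$. By (b) and (c), we get $h_s(v)\geq h_s(u)$, with strict inequality for $s=r$. These inequalities also hold if $h_s(u)=0$. Hence $\psi(v)>\psi(u)$.

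Now suppose that $\psi(u)<\psi(v)$, and let $r$ be the largest index with $h_r(u)\neq h_r(v)$. Then $h_r(v)>h_r(u)\geq0$, so both parts of $v$ meet $[r]$ and $Q_{u,v}$ satisfies (a). Let $s\geq r$, and take two disjoint nonempty subsets of $[s]$ whose consequent sets under the leading $s\times s$ block are disjoint. The argument for (\ref{eq:Q}) shows that they lie in different parts of $u$. Together they have at most $h_s(u)$ elements, while their consequent sets together have exactly $h_s(v)$. This proves (b) and (c). \hfill$\Box$

{\it Proof of Theorem~\ref{thm:explicit}:} Theorem~\ref{thm:main} gives the first assertion, and Lemma~\ref{lm:AS} gives $\AS\subseteq\M(\psi)\subseteq\M^*$. For $n\geq3$, the pairs $u=\{\{1\},\{3\}\}$ and $v=\{\{2\},\{3\}\}$ satisfy $\psi(u)=\psi(v)$ and $\varphi^*(u)<\varphi^*(v)$. Thus $Q_{u,v}\in\M^*\setminus\M(\psi)$. \hfill$\Box$

Lemma~\ref{lm:AS} also sharpens the bound $(n-1)(n-1)!$ of \cite[Theorem~5]{Hs26}, which was shown there to be exact for $n=3$.

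\begin{corollary}
The scrambling horizon of $\AS$ is $2^n-n-1$.
\end{corollary}

{\it Proof:} The class $\AS$ lies in $\M(\psi)$ and contains the factors in (\ref{eq:chain}) for the gauge $\psi$. Its horizon is therefore the number of values of $\psi$. The vector $(h_1,\ldots,h_n)$ is determined by the first index $\mu$ with $h_\mu>0$, the value $h_\mu\in\{2,\ldots,\mu\}$, and the increments $h_s-h_{s-1}\in\{0,1\}$ for $s>\mu$. All choices occur, already with $B=\{\mu\}$. Their number is $\sum_{\mu=2}^n(\mu-1)2^{n-\mu}=2^n-n-1$. \hfill$\Box$

\subsection{A polynomial-time membership test}

Although (\ref{eq:M}) consists of exponentially many conditions, they need not be enumerated.

\begin{theorem}\label{thm:test}
Membership in $\M^*$ can be decided by at most $n^4$ minimum cut computations, on networks with $4n+2$ nodes whose finite capacities are integers of $O(n\log n)$ bits. In particular, it can be decided in polynomial time.
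\end{theorem}

{\it Proof:} Since $\varphi^*$ is a gauge, $P\notin\M^*$ if and only if there are nonempty sets $A,B,C,D\subseteq\N$ with
\begin{equation}\label{eq:feasible}
F_P(A)\subseteq C,\qquad F_P(B)\subseteq D,\qquad C\cap D=\emptyset,
\end{equation}
for which
$$\Delta=\varphi^*(\{C,D\})-\varphi^*(\{A,B\})\leq0.$$
Note that (\ref{eq:feasible}) already implies $A\cap B=\emptyset$. Prescribe the least elements of the four sets, with $\min A\neq\min B$ and $\min C\neq\min D$. There are at most $n^4$ choices, and it suffices to minimize $\Delta$ for each.

Let $\alpha,\beta,\gamma,\delta\in\{0,1\}^n$ be the indicator vectors of $A$, $\N\setminus B$, $C$ and $\N\setminus D$. Then (\ref{eq:feasible}) is equivalent to
$$\alpha_i\leq\gamma_j\ \text{ and }\ \delta_j\leq\beta_i\quad\text{whenever }p_{ij}>0,\qquad \gamma_j\leq\delta_j\quad\text{for all }j.$$
Prescribing the least elements fixes some of these variables. It also determines which case applies in each $h_s$, and how the parts are named in (\ref{eq:phistar}). So $\Delta$ is an affine function of the variables, with integer coefficients of $O(n\log n)$ bits.

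This is a closure problem in the sense of \cite{Pi76}. Take a source, a sink, and one node for each variable, and read the source side of a cut as the set of variables equal to $1$. Place an arc of infinite capacity from $\xi$ to $\eta$ for each constraint $\xi\leq\eta$, from the source to each variable fixed at $1$, and from each variable fixed at $0$ to the sink. A variable with coefficient $\omega$ in $\Delta$ receives an arc of capacity $|\omega|$, directed to the sink if $\omega>0$ and from the source if $\omega<0$. The cuts of finite capacity are exactly the feasible assignments, and their capacity is $\Delta$ plus a known constant. A minimum cut therefore either minimizes $\Delta$ or shows that the choice is infeasible. \hfill$\Box$

With $|u|$ in place of $\varphi^*(u)$, the same minimization decides membership in $\mathcal S_1$ and in $\mathcal W$.

\section{The size of a consensus class}\label{se:size}

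Inclusion does not compare one maximal class with another. We next compare classes by dimension and by the number of zero patterns.

\subsection{Dimension}

Let $\dim$ denote Hausdorff dimension, with $\dim\emptyset=-\infty$. The stochastic matrices with a given zero pattern having $p$ positive entries form a convex set of dimension $p-n$. Every maximal class contains all positive matrices and so has full dimension. We therefore compare the parts in which two classes differ.

\begin{definition}
A consensus class $\Cl$ is \emph{largest in dimension} if $\dim(\Cl\setminus\Cl')\geq\dim(\Cl'\setminus\Cl)$ for every consensus class $\Cl'$.
\end{definition}

\begin{theorem}\label{thm:dim}
A consensus class is largest in dimension if and only if it is maximal and contains $\mathcal S_1$. Hence the Sarymsakov class is the intersection of all consensus classes that are largest in dimension.
\end{theorem}

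{\it Proof:} Let $u$ and $v$ have types $(a,b)$ and $(c,d)$. Since $ad+bc\leq ac+bd$, a matrix with $uP=v$ has at most
$$p(u,v)=n(n-|u|)+ac+bd$$
positive entries, and $Q_{u,v}$ attains this number. The essential identity is
\begin{equation}\label{eq:balance}
p(u,v)-p(v,u)=n(|v|-|u|).
\end{equation}

For distinct linear extensions $\prec$ and $\prec'$, let $I=\{(u,v):u\prec v,\ v\prec'u\}$. Every $P\in\M(\prec)\setminus\M(\prec')$ satisfies $uP=v$ for some $(u,v)\in I$. Conversely, $Q_{u,v}$ lies in this difference for every $(u,v)\in I$. The same holds with the two orders exchanged, so
\begin{equation}\label{eq:dims}
\begin{split}
\dim\big(\M(\prec)\setminus\M(\prec')\big)&=\max_{(u,v)\in I}p(u,v)-n,\\
\dim\big(\M(\prec')\setminus\M(\prec)\big)&=\max_{(u,v)\in I}p(v,u)-n.
\end{split}
\end{equation}

If $\prec$ is graded, then $|u|\leq|v|$ throughout $I$, and by (\ref{eq:balance}) the first dimension is at least the second. This is also true when ${\prec'}={\prec}$. Replacing $\M(\prec')$ by a subset enlarges the first difference and shrinks the second. By Theorem~\ref{thm:main}, $\M(\prec)$ is therefore largest in dimension.

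Conversely, a class that is largest in dimension is maximal, since a proper superclass would violate the defining inequality. Write it as $\M(\prec)$. If $\prec$ is not graded, it has consecutive elements $u\prec v$ with $|u|>|v|$. As $u\not\sqsubseteq v$, exchanging them gives a linear extension $\prec'$ with $I=\{(u,v)\}$. The second dimension in (\ref{eq:dims}) then exceeds the first by at least $n$, a contradiction. Theorem~\ref{thm:graded} completes the proof. \hfill$\Box$

\subsection{Number of zero patterns}

Let $\#\mathcal X$ be the number of zero patterns that occur in a set $\mathcal X$ of stochastic matrices. Every consensus class $\Cl$ lies in $\mathcal S$. For $n\geq3$, we measure its gain over $\mathcal S_1$ by
$$\rho(\Cl)=\frac{\#\Cl-\#\mathcal S_1}{\#\mathcal S-\#\mathcal S_1}.$$

\begin{theorem}\label{thm:count}
As $n\to\infty$, the following hold with absolute implied constants.
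\begin{enumerate}
\item Every consensus class $\Cl$ satisfies $\rho(\Cl)\leq\frac12+O(n^22^{-n})$.
\item Every maximal consensus class $\Cl\supseteq\mathcal S_1$ satisfies $\rho(\Cl)=\frac12+O(n^22^{-n})$ and
$$\#\Cl-\#\mathcal S_1=\big(\tfrac18+O(n^{-1})\big)\,n^4\,2^{(n-1)^2}.$$
\item $\rho(\AS)\leq\frac12-\frac{2}{3n}+O(n^{-2})$.
\end{enumerate}
\end{theorem}

The proof rests on the fact that almost every non-Sarymsakov pattern fails the Sarymsakov condition in only one place. A \emph{couple} is an element $(u,v)\in\D\times\D$ with $|u|=|v|$. It is an \emph{obstruction} of $P$ if $uP\sqsubseteq v$. It is \emph{elementary} if $u$ and $v$ both have type $(1,1)$ or both have type $(1,n-1)$. A pattern is \emph{simple} if it has exactly one obstruction and that obstruction is elementary.

If $|wP|=|w|$, then $(w,wP)$ is an obstruction. If $|wP|<|w|$, there are at least two: we may enlarge $wP$ to size $|w|$, or shrink $w$ to size $|wP|$. Thus $P\in\mathcal S_1$ exactly when $P$ has no obstruction, and a simple pattern with obstruction $(u,v)$ satisfies
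\begin{equation}\label{eq:simple}
uP=v,\qquad |wP|>|w|\quad\text{for all }w\in\D\setminus\{u\}.
\end{equation}
Put $K=2^{(n-1)^2}$ and $E=n^62^{n^2-3n}$.

\begin{lemma}\label{lm:count}
Only $O(E)$ patterns are neither Sarymsakov nor simple. For every set $X$ of elementary couples, the number of simple patterns whose obstruction lies in $X$ is $|X|K+O(E)$, uniformly in $X$.
\end{lemma}

{\it Proof:} We regard patterns as $0$--$1$ matrices without zero rows.

{\it Step 1: non-elementary obstructions.} An obstruction gives sets $A,B,C,D$ satisfying (\ref{eq:feasible}), with sizes $a,b,c,d$ such that $a+b=c+d$. They force $z=a(n-c)+b(n-d)$ entries to vanish. The nonnegative integers
$$e=n-a-b,\quad f=\min(a,c)-1,\quad g=\min(b,d)-1,\quad t=|a-c|=|b-d|$$
sum to $n-2$, and
$$z=e(a+b)+ad+bc=2n-2+(e+t)(f+g+t)+2fg.$$
Let $s=n-2-\max(e,f,g,t)$, so that $s\leq3(n-2)/4$. The quantity $z-(2n-2)$ is at least the sum of the six pairwise products of $e,f,g,t$. Keeping the three products that involve a largest one gives
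$$z\geq2n-2+s(n-2-s).$$

If $s=0$, the couple is elementary. For a given $s\geq1$, each of the partitions $(A,B,\N\setminus(A\cup B))$ and $(C,D,\N\setminus(C\cup D))$ has a block with at least $n-2-s$ elements. Each can therefore be chosen in at most $3(3n)^{s+2}$ ways. The number of patterns with a non-elementary obstruction is thus at most
$$2^{n^2-2n+2}\sum_{1\leq s\leq3(n-2)/4}9(3n)^{2s+4}\,2^{-s(n-2-s)}.$$
The term $s=1$ of the sum is $O(n^62^{-n})$, and the terms $2\leq s\leq8$ are $O(n^{20}4^{-n})$. A term with $s\geq9$ is at most $9(3n)^4(9n^22^{-(n-2)/4})^s$, and these add up to $O(n^{22}2^{-9n/4})$. The whole expression is $O(E)$.

{\it Step 2: one elementary obstruction.} A given couple of type $(1,1)$ is an obstruction of exactly $2(2^n-1)^{n-2}$ patterns. A couple of type $(1,n-1)$, with singleton parts $\{i\}$ in $u$ and $\{j\}$ in $v$, can be an obstruction in two ways. In the \emph{straight} case, $p_{ij}$ is the only positive entry of row $i$ and of column $j$, which holds for $(2^{n-1}-1)^{n-1}$ patterns. In the \emph{crossed} case, all rows other than row $i$ are supported on $\{j\}$, which holds for at most $2^n$ patterns. So every elementary couple is an obstruction of $K(1+O(n2^{-n}))$ patterns.

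{\it Step 3: two elementary obstructions.} We sum, over all choices of two distinct elementary couples, the number of patterns having both as obstructions.

If both have type $(1,1)$, their first pairs differ, so they involve three or four rows, each with a single positive entry. Choosing these rows and their positive entries gives a contribution of $O(n^62^{n^2-3n}+n^82^{n^2-4n})=O(E)$.

There are $O(n^6)$ remaining choices of two couples, and crossed cases contribute $O(n^62^n)$. Otherwise one obstruction is straight, say at $(i,j)$, and it fixes row $i$ and column $j$. The other forces a row $i'\neq i$ to have a single positive entry, in one of at most two specified positions. This fixes $3n-2$ entries in all, so the contribution is again $O(E)$.

Steps 1 and 3 prove the first assertion. Since $|X|=O(n^4)$, Steps 2 and 3 and the Bonferroni inequalities show that $|X|K+O(E)$ patterns have an obstruction in $X$. All but $O(E)$ of them are simple. \hfill$\Box$

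{\it Proof of Theorem~\ref{thm:count}:} Let $P$ have a simple pattern with obstruction $(u,v)$. By (\ref{eq:simple}), $P\in\M(\prec)$ requires $u\prec v$, and this is sufficient if $\prec$ is graded. In particular, $P$ is SIA if $u\neq v$. If $u=v$, it is not SIA, by Lemma~\ref{lm:action}(3).

The number of elementary couples with $u\neq v$ is
$$G=\binom n2\left(\binom n2-1\right)+n(n-1)=\frac{n^4}{4}+O(n^3).$$
For any total order, exactly $G/2$ of them satisfy $u\prec v$. Lemma~\ref{lm:count} now gives
$$\#\mathcal S-\#\mathcal S_1=GK+O(E),\qquad \#\big(\M(\prec)\setminus\mathcal S_1\big)\leq\tfrac12GK+O(E),$$
with equality up to $O(E)$ in the second estimate when $\prec$ is graded. Since $E/(GK)=O(n^22^{-n})$, parts (1) and (2) follow from Theorems~\ref{thm:main} and~\ref{thm:graded}.

For (3), recall that $\AS\subseteq\M(\psi)$, so $P\in\AS$ requires $\psi(u)<\psi(v)$. The value $\psi(\{\{i\},\{j\}\})$ depends only on $\max(i,j)$. Hence at least $\sum_{j=2}^n(j-1)(j-2)=2\binom n3$ of the $G$ couples have $\psi(u)=\psi(v)$, and at most $G/2-\binom n3$ have $\psi(u)<\psi(v)$. It remains to apply Lemma~\ref{lm:count} and to note that $\binom n3/G=\frac{2}{3n}+O(n^{-2})$. \hfill$\Box$

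\section{Conclusion}\label{se:conclusion}

We have shown that the maximal consensus classes correspond exactly to the linear extensions of the inclusion order on pairs of disjoint sets. The graded orders give the maximal extensions of the Sarymsakov class. These are precisely the classes that are largest in dimension, and they are asymptotically optimal in the number of zero patterns. One of them contains all almost Sarymsakov matrices and has a polynomial-time membership test. Theorem~\ref{thm:count} does not identify the orders that maximize the number of patterns exactly for a given $n$, and we do not know whether such orders must be graded.

\end{document}
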